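# Sharp minorization bounds and simultaneous couplings for multi-dimensional diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute minorization conditions for diffusions $dX_t=b(X_t)dt+dB_t$ on $\mathbf R^d$ with locally Lipschitz drift. Among all drifts obeying a given global one-sided Lipschitz bound, we show that the linear drift has the worst minorization constant, for every bounded set and every time. For the same drifts and any prescribed time, we construct a co-adapted coupling under which the diffusions from all points of the set can coalesce together. Its success probability has the best exponent possible for this class, up to a universal factor, and the factor tends to one for balls of fixed radius as $d\to\infty$. We also show that the usual distance-function criterion for pairwise reflection coupling, with a growth condition, yields true small sets. The bounds depend on the set only through its diameter and Gaussian width.

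**Keywords.** Diffusion, minorization condition, small set, pseudo-small set, simultaneous coupling, Gaussian width.

**AMS Subject Classification.** 60J60, 60J25, 60G15.

## 1. Introduction.

The subject of this paper is the computation of minorization conditions, or small sets, for diffusions in many dimensions.

Drift and minorization conditions lead to explicit convergence bounds for Markov chains (Meyn and Tweedie, 1994; Rosenthal, 1995). Roberts and Rosenthal (1996) carried this method over to continuous time, with Langevin diffusions in mind, and found the minorization to be the main difficulty. In one dimension they obtained it by making the diffusions from all points of an interval coalesce. In higher dimensions their construction handles only two points at a time, and they introduced *pseudo-small* sets to describe what it gives. Such sets suffice for total variation bounds, but they supply no common measure from which to regenerate. The two kinds of constant can be very different (Roberts and Rosenthal, 2001). This leaves two questions. How small is a given set, for a multi-dimensional diffusion? And can this be seen by coupling all of its points at once?

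The pairwise theory is now highly developed. Reflection coupling (Lindvall and Rogers, 1986; Chen and Li, 1989) gives dimension-free rates even for non-convex potentials (Eberle, 2016). Under curvature or contractivity assumptions, two transition laws can be compared sharply with two normal laws (Bakry and Ledoux, 1996; Feldman et al., 2018; Bok, Su and Altschuler, 2024). Dimension-free Rényi bounds are also known without convexity (Lu and Wang, 2025; Lu, 2026).

Less is known about many starting points. The usual route to a true minorization is a pointwise bound on the transition density (Aronson, 1967), whose constants involve the dimension and the size of the drift. General properties of the optimal minorization constant, or Doeblin coefficient, are studied by Lee et al. (2026). Simultaneous couplings appear in the theory of coalescing flows (Le Jan and Raimond, 2004), and Li and Anantharam (2019) construct one for one-dimensional Brownian motion which is nearly optimal for each pair. We know of no earlier sharp answer to either question in high dimensions.

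We answer both for drifts with a global one-sided Lipschitz bound. These include the Langevin diffusions of all $C^2$ log-concave densities. The results are stated in Section 2. The worst minorization constant of any bounded set is exactly that of the linear drift (Section 3). Furthermore, all points of the set can be coupled in a co-adapted way, with essentially this probability in the sense of exponents (Section 4). The idea is to perform the reflections in $\mathbf R^{d+1}$, and to follow the Gaussian width of the moving set in place of the distance between two particles. For Brownian motion, the whole unit ball can then be coalesced by time $sd$ with probability tending to $e^{-1/\sqrt s}$, and no coupling of any kind does better. Coupling the coordinates independently takes time of order $d^2$.

In Section 5 we upgrade pairwise reflection coupling estimates to true minorizations, losing a universal factor in the exponent. Examples are given in Section 6. Throughout, the noise is additive. Our assumptions on the drift are global, whereas Roberts and Rosenthal (1996) also allow local bounds.

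## 2. Bounds involving Gaussian width.

Let $b:\mathbf R^d\to\mathbf R^d$ be locally Lipschitz, and consider

$$dX_t=b(X_t)\,dt+dB_t. \tag{1}$$

Under the assumptions of each theorem below, the solution is non-explosive, and by Girsanov's theorem its transition laws $P^t(x,\cdot)$ have densities $p_t(x,\cdot)$. For a non-empty bounded set $C$, let $\epsilon_t(C)$ be the largest $\epsilon$ for which some probability measure $Q$ satisfies

$$P^t(x,\cdot)\ \ge\ \epsilon\,Q(\cdot),\qquad x\in C.$$

Write $G$ for a standard normal vector, $\varphi$ for its density, and $\Phi$ for the one-dimensional normal distribution function. The *Gaussian width* and the diameter of $C$ are

$$w=w(C)=\mathbf E\sup_{x\in C}x\cdot G,\qquad D=D(C)=\sup_{x,y\in C}|x-y|.$$

Considering two points shows that $w\ge D/\sqrt{2\pi}$. A ball of radius $R$ has $w=R\,\mathbf E|G|\le R\sqrt d$, and $w\sim R\sqrt d$ as $d\to\infty$. We also set

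$$\gamma(C)=\int\inf_{x\in C}\varphi(y-x)\,dy .$$

Our main assumption is that, for some $K\in\mathbf R$,

$$(b(x)-b(y))\cdot(x-y)\ \le\ K|x-y|^2,\qquad x,y\in\mathbf R^d. \tag{2}$$

Given $K$, we put $\sigma_t^2=\int_0^te^{-2Ks}ds$. We first state the main results, and then turn to their proofs.

**Theorem 1.** *Suppose (2) holds. Then for every non-empty bounded $C$ and every $t>0$,*

$$\epsilon_t(C)\ \ge\ \gamma(C/\sigma_t)\ \ge\ \exp\Big(-\frac{w}{\sigma_t}-\frac{D^2}{2\sigma_t^2}\Big).$$

*The first inequality is an equality when $b(x)=Kx$.*

By a *co-adapted coupling of $C$* we mean a family $\{X^x_s\}$, $x\in C$, on one filtered probability space, which is jointly continuous in $(s,x)$. Each $X^x$ must be adapted, start at $x$, and solve (1) driven by some Brownian motion of the common filtration. The coupling *succeeds by time $t$* if all the $X_t^x$ are equal. Clearly no coupling, co-adapted or not, can succeed with probability greater than $\epsilon_t(C)$.

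**Theorem 2.** *Suppose (2) holds. Let $C$ be non-empty and bounded, let $t>0$ and $A\ge1$, and set $\bar u=(w+AD)/\sigma_t$. Then there is a co-adapted coupling of $C$, depending on $t$ and $A$, which succeeds by time $t$ with probability at least*

$$\exp\Big\{-\Big(1+\frac6{A^2}\Big)\Big(\bar u+\frac{\bar u^2}{A^2}\Big)\Big\}.$$

Co-adapted couplings of diffusions are rarely exactly maximal, even for two particles (Banerjee and Kendall, 2017). The next result shows how little is lost here.

**Corollary 3.** *Suppose (2) holds and $C$ is bounded with at least two points. Put $\omega=w/\sigma_t$ and $\delta=D/\sigma_t$.*

*(a) Some co-adapted coupling of $C$ succeeds by time $t$ with probability at least $e^{-28(\omega+\delta^2)}$. If $b(x)=Kx$, no coupling does so with probability greater than $e^{-(\omega+\delta^2)/13}$.*

*(b) Let $d,b,K,C,t$ vary so that $(\delta+\delta^2)/\omega\to0$. Then co-adapted couplings achieve probability at least $e^{-(1+o(1))\omega}$. If $b(x)=Kx$, then $\epsilon_t(C)=e^{-(1+o(1))\omega}$.*

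If $K>0$ in (2), then $\sigma_t$ is bounded, so these estimates do not tend to $1$ as $t\to\infty$. For two particles, the standard remedy is to replace the distance $r$ by a function $f(r)$ (Chen and Li, 1989; Eberle, 2016). Condition (3) below makes $e^{-Kt}f(|X_t-Y_t|)$ a local supermartingale under reflection coupling, and it reduces to (2) when $f(r)=r$.

**Theorem 4.** *Suppose $x\cdot b(x)\le c(1+|x|^2)$ for some $c<\infty$. Suppose there are $K\in\mathbf R$, $\alpha>0$ and $f\in C^2[0,\infty)$, with $f(0)=0$ and $\alpha\le f'\le1$, such that*

$$2f''(r)+f'(r)\,\frac{(b(x)-b(y))\cdot(x-y)}{r}\ \le\ Kf(r)\qquad\text{whenever } r=|x-y|>0. \tag{3}$$

*Then for every non-empty bounded $C$ and every $t>0$,*

$$\epsilon_t(C)\ \ge\ \exp\Big\{-c_0\Big(\frac{w}{\alpha\sigma_t}+\frac{D^2}{\alpha^2\sigma_t^2}\Big)\Big\},$$

*where $c_0$ is a universal constant.*

We close this section with three preliminaries. The first describes the size of $\gamma$.

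**Lemma 5.** *We have $|\log\gamma(C)+w|\le D^2/2$ and $-\log\gamma(C)\ge(w+D^2)/13$.*

**Proof.** Translate so that $0\in C$, and put $S=\sup_{x\in C}(-x\cdot G)$. Since $\gamma(C)=\mathbf E\inf_x\exp(x\cdot G-|x|^2/2)$,

$$e^{-D^2/2}\,\mathbf Ee^{-S}\le\gamma(C)\le\mathbf Ee^{-S}.$$

Now $S$ is a $D$-Lipschitz function of $G$ with mean $w$. Jensen's inequality and Gaussian concentration give $e^{-w}\le\mathbf Ee^{-S}\le e^{-w+D^2/2}$, which proves the first claim.

Using only two points of $C$ gives $\gamma(C)\le2\Phi(-D/2)\le e^{-D^2/8}$. Averaging the lower bounds $w-D^2/2$ and $D^2/8$ for $-\log\gamma(C)$, with weights $1/13$ and $12/13$, proves the second claim. ∎

Second, minorization is determined by finite subsets:

$$\epsilon_t(C)=\inf\Big\{\int\min_{x\in C'}p_t(x,y)\,dy\ ;\ C'\subseteq C\text{ finite}\Big\}. \tag{4}$$

Indeed, choose increasing finite sets which approach the infimum, and let $q$ be the decreasing limit of the integrands. For any $x\in C$ we have $\int\min(q,p_t(x,\cdot))\ge\int q$. Hence $q\le p_t(x,\cdot)$ almost everywhere. The reverse inequality in (4) is clear.

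Third, (2) can be reduced to the case $K=0$. The process $e^{-Ks}X_s$, run on the clock $r=\sigma_s^2$, has unit noise and drift $e^{Ks}\big(b(e^{Ks}y)-Ke^{Ks}y\big)$. Thus in Sections 3 and 4 we may take $\sigma_t^2=t$, provided we allow a time-dependent drift. This drift is continuous, is locally Lipschitz in space uniformly on $[0,t]$, and satisfies

$$(b(s,x)-b(s,y))\cdot(x-y)\le0. \tag{5}$$

## 3. Comparison with the normal distribution.

We shall prove Theorem 1 for a whole class of functionals. Call $F:[0,\infty)^n\to\mathbf R$ *admissible* if it is continuous, convex, positively homogeneous of degree one, and submodular. The last condition means that $F(p\vee q)+F(p\wedge q)\le F(p)+F(q)$. Both $-\min_ip_i$ and $\max_ip_i$ are admissible.

For non-negative integrable functions $q_1,\dots,q_n$, set

$$J_F(q_i)=\int F(q_1(y),\dots,q_n(y))\,dy.$$

Given weights $a_i\ge0$ and points $x_i$ in any Euclidean space, set

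$$\Gamma(a_i;x_i)=J_F\big(a_i\varphi(\cdot-x_i)\big)=\mathbf E\,F\big((a_ie^{x_i\cdot G-|x_i|^2/2})_{i\le n}\big).$$

The following lemma is a form of the comparison inequality of Slepian (1962) and Kahane (1986). For the maximum, see also Mourtada (2023).

**Lemma 6.** *If $F$ is admissible and $|y_i-y_j|\le|x_i-x_j|$ for all $i,j$, then $\Gamma(a_i;y_i)\le\Gamma(a_i;x_i)$. In particular, $\Gamma$ depends on the points only through their mutual distances.*

**Proof.** The function $H(\ell)=F((a_ie^{\ell_i})_i)$ is submodular, and $H(\ell+c\mathbf 1)=e^cH(\ell)$. Convolution with a compactly supported mollifier preserves both properties. By dominated convergence we may therefore assume that $H$ is smooth, with derivatives of at most exponential growth. Then $H_{ij}\le0$ for $i\ne j$, and $\sum_jH_{ij}=H_i$.

Let $\Sigma(\theta)$ interpolate linearly from the Gram matrix of the $y_i$ to that of the $x_i$. Let $\ell(\theta)$ be normal with covariance $\Sigma(\theta)$ and means $-\Sigma_{ii}(\theta)/2$. Gaussian integration by parts gives

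$$\frac d{d\theta}\mathbf EH(\ell(\theta))=\frac12\sum_{i,j}\Sigma'_{ij}\mathbf EH_{ij}-\frac12\sum_i\Sigma'_{ii}\mathbf EH_i=-\frac14\sum_{i\ne j}\big(|x_i-x_j|^2-|y_i-y_j|^2\big)\mathbf EH_{ij}\ \ge\ 0.\qquad∎$$

We next treat discrete time. The device of absorbing the initial displacement gradually into the noise is known for pairs of points (Arnaudon, Thalmaier and Wang, 2006; Feldman et al., 2018). It works for $n$ points once arbitrary weights are carried through the induction. Write $\varphi_h$ for the $N(0,hI)$ density.

**Proposition 7.** *Let $Y_k=T_k(Y_{k-1})+\sqrt{h_k}\,G_k$ for $1\le k\le N$, where the maps $T_k$ are $1$-Lipschitz, $h_k>0$, and the $G_k$ are independent standard normal vectors. Let $q(x,\cdot)$ be the density of $Y_N$ when $Y_0=x$. Then for every admissible $F$, and all weights and points,*

$$J_F\big(a_iq(x_i,\cdot)\big)\ \le\ \Gamma\big(a_i;\,x_i/\sqrt{h_1+\dots+h_N}\big).$$

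**Proof.** The case $N=1$ is Lemma 6. For $N>1$, let $q'$ be the transition density for steps $2,\dots,N$. Put $h=h_1$, $\tau=h_2+\dots+h_N$, $\theta=\tau/(\tau+h)$ and $z_i=T_1(x_i)$. A change of variable gives

$$q(x_i,\cdot)=\int\varphi_h\big(y-(1-\theta)z_i\big)\,q'(\theta z_i+y,\cdot)\,dy.$$

Since $F$ is convex and homogeneous, $F$ of an integral is at most the integral of $F$. We apply the induction hypothesis for each $y$, and use the translation invariance of $\Gamma$, to get

$$J_F\big(a_iq(x_i,\cdot)\big)\le\int\Gamma\Big(a_i\varphi_h\big(y-(1-\theta)z_i\big);\ \frac{\theta z_i}{\sqrt\tau}\Big)dy=\Gamma(a_i;\hat z_i),$$

where $\hat z_i=\big((1-\theta)z_i/\sqrt h,\ \theta z_i/\sqrt\tau\big)\in\mathbf R^{2d}$. Finally, $(1-\theta)^2/h+\theta^2/\tau=1/(\tau+h)$. Hence $|\hat z_i-\hat z_j|\le|x_i-x_j|/\sqrt{\tau+h}$, and Lemma 6 completes the induction. ∎

**Theorem 8.** *Suppose (2) holds. Then for every admissible $F$, all weights and points, and all $t>0$,*

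$$J_F\big(a_ip_t(x_i,\cdot)\big)\ \le\ \Gamma(a_i;\,x_i/\sigma_t),$$

*with equality when $b(x)=Kx$.*

**Proof.** For the linear drift, $X_t$ has the law of $e^{Kt}(x+\sigma_tG)$, which gives the equality. For the inequality we may assume (5). Let $h=t/N$, and let $T_k$ be the flow of $\dot y=b(s,y)$ from time $(k-1)h$ to time $kh$. By (5), $T_k$ is everywhere defined and $1$-Lipschitz.

The corresponding $Y_N$ is the value at time $t$ of the solution of

$$y_s=x+\int_0^sb(r,y_r)\,dr+B_{h\lfloor s/h\rfloor}.$$

The forcing term converges uniformly to $B$. Gronwall's inequality, applied in a bounded neighbourhood of the path of $X$, shows that $Y_N\to X_t$ almost surely.

Let $q_i^N$ be the density of $Y_N$ started from $x_i$. For $\kappa>0$, Jensen's inequality and Proposition 7 give $J_F(a_i\,q_i^N*\varphi_\kappa)\le\Gamma(a_i;x_i/\sqrt t)$. The densities $q_i^N*\varphi_\kappa$ converge pointwise, hence in $L^1$, to $p_t(x_i,\cdot)*\varphi_\kappa$. Since $F$ is continuous with linear growth, $J_F$ is continuous on $L^1$. It remains to let $N\to\infty$ and then $\kappa\to0$. ∎

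**Proof of Theorem 1.** Take $F=-\min$ and $a_i=1$ in Theorem 8, and apply (4) and Lemma 5. ∎

**Remark.** For a probability vector $(\pi_i)$, the function $\sum_i\pi_ip_i\log(p_i/\sum_j\pi_jp_j)$ is admissible. So under (2), the mutual information satisfies $I(X_0;X_t)\le I(X_0;X_0+\sigma_tG)$ for every finitely supported initial law.

## 4. Simultaneous coupling by reflection in an extra dimension.

Theorem 1 does not provide a co-adapted coupling, and we now construct one directly. We assume (5). We may also assume that $C$ is compact and has at least two points. Fix a reference point $o\in C$.

Let $\mathbf B=(B,\beta)$ be a Brownian motion in $\mathbf R^d\times\mathbf R$. For a parameter $\eta>0$ and $z\in\mathbf R^d$, put

$$\xi(z)=\frac{2(-z,\eta)}{|z|^2+\eta^2}\in\mathbf R^{d+1}.$$

With $Z^x_s=X^x_s-X^o_s$, consider the equations

$$dX^x_s=b(s,X^x_s)\,ds+dB_s+Z^x_s\,\big(\xi(Z^x_s)\cdot d\mathbf B_s\big). \tag{6}$$

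The noise in (6) consists of the first $d$ coordinates of the reflection of $d\mathbf B$ in the hyperplane orthogonal to $(-Z^x,\eta)$. By Lévy's characterization, each $X^x$ is therefore driven by a Brownian motion.

At $\eta=0$, (6) would be ordinary reflection coupling with $X^o$. For large $\eta$, its main effect is a random dilation about $X^o$ which is nearly the same for all particles. It is this common dilation that brings them together.

The formula for distances under inversion gives

$$|\xi(z)|\le\frac2\eta,\qquad|\xi(z)-\xi(z')|=\frac{2|z-z'|}{\sqrt{(|z|^2+\eta^2)(|z'|^2+\eta^2)}}\le\frac{2|z-z'|}{\eta^2}. \tag{7}$$

For fixed $\eta$, the noise coefficient in (6) is bounded and globally Lipschitz. Together with (5), this gives unique global solutions and the usual estimate $\mathbf E\sup_{s\le t}|X^x_s-X^y_s|^p\le c|x-y|^p$ for every $p\ge2$. By Kolmogorov's criterion we may take $X_s^x$ jointly continuous.

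We measure the size of the moving set by an inflated Gaussian width:

$$M_s(g)=\sup_{x\in C}\big(A|Z_s^x|+Z^x_s\cdot g\big),\qquad W_s=\mathbf E_GM_s(G).$$

Here $\mathbf E_G$ integrates over $G$ only. Since $Z^o=0$, we have $M_s\ge0$. If $R_s=\sup_x|Z_s^x|$, then

$$AR_s\le W_s,\qquad W_0\le w+AD. \tag{8}$$

The function $M_s$ is $R_s$-Lipschitz. So $M_s(G)$ has variance at most $R_s^2$, and exceeds $W_s+r$ with probability at most $e^{-r^2/2R_s^2}$. Expanding about the mean gives

$$\mathbf E_GM_s^3\le W_s^3+3W_sR_s^2+4R_s^3\le\rho W_s^3,\qquad\rho=1+7/A^2. \tag{9}$$

The key computation shows that $W$ can be treated like a one-dimensional diffusion, with coefficients that involve neither $b$ nor $d$.

**Lemma 9.** *Fix $\eta$, and let $S\le t'\le t$ be a stopping time up to which $W$ is bounded by a constant. Let $V(s,W)$ be smooth on $[0,t']\times[0,\infty)$, and non-increasing and convex in $W$. Suppose that*

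$$\partial_sV+\frac{2\rho W^3}{\eta^4}\,\partial_WV+\frac12\Big(\frac{2\eta W}{\eta^2+W^2/A^2}\Big)^2\partial_W^2V\ \ge\ 0 \tag{10}$$

*at $(s,W_s)$ for all $s\le S$. Then $V(s\wedge S,W_{s\wedge S})$ is a submartingale.*

**Proof.** Let $x_1=o,x_2,\dots$ be a sequence dense in $C$. Write $Z_i=Z^{x_i}$, $b_i=b(s,X^{x_i})$, $\xi_i=\xi(Z_i)$ and $y_i=A|Z_i|+Z_i\cdot g$. Then

$$dZ_i=(b_i-b_1)\,ds+Z_i\,(\xi_i\cdot d\mathbf B).$$

If $\mathcal E_i$ is the stochastic exponential of $\int\xi_i\cdot d\mathbf B$, then $Z_i/\mathcal E_i$ has derivative $(b_i-b_1)/\mathcal E_i$. Its norm is non-increasing, by (5). Hence

$$dy_i=y_i\,\xi_i\cdot d\mathbf B+(b_i-b_1)\cdot g\,ds-dL_i,$$

where $L_i$ is continuous, non-decreasing, and does not depend on $g$.

We smooth the maximum. With $\lambda=n^4$, let

$$m=\lambda^{-1}\log\sum_{i\le n}e^{\lambda y_i},\qquad p_i=e^{\lambda(y_i-m)},\qquad W^n=\mathbf E_Gm.$$

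Then $\sum_i p_i=1$ and $0\le\max_{i\le n}y_i\le m\le\max_{i\le n}y_i+\lambda^{-1}\log n$. Itô's formula gives

$$dW^n=\mathbf E_G\sum_ip_i\,dy_i+\frac\lambda4\,\mathbf E_G\sum_{i,j}p_ip_j\,|y_i\xi_i-y_j\xi_j|^2\,ds. \tag{11}$$

We estimate the terms in turn. The error terms below are uniform up to time $S$.

*The drift.* The terms $-dL_i$ are non-positive. Gaussian integration by parts and (5) give

$$\mathbf E_G\sum_ip_i(b_i-b_1)\cdot G=\frac\lambda2\,\mathbf E_G\sum_{i,j}p_ip_j\,(b_i-b_j)\cdot(Z_i-Z_j)\le0.$$

*The second-order term.* Write $y_i\xi_i=m\xi_i+e_i$, where $e_i=\lambda^{-1}(\log p_i)\xi_i$. Since $p\log^2p\le1$ on $(0,1]$, we have $\lambda\sum_ip_i|e_i|^2\le4n/(\lambda\eta^2)$. Also,

$$\Delta_gm=\frac\lambda2\sum_{i,j}p_ip_j|Z_i-Z_j|^2 .$$

Using (7) and $|a+a'|^2\le(1+\frac1n)|a|^2+(1+n)|a'|^2$, we find that the last coefficient in (11) is at most

$$\Big(1+\frac1n\Big)\frac2{\eta^4}\,\mathbf E_G(m^2\Delta_gm)+O(n^{-2}).$$

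Now $g\cdot\nabla_gm=\sum_ip_iZ_i\cdot g\le\sum_i p_iy_i\le m$, and $m\ge0$. A second integration by parts therefore gives

$$\mathbf E_G(m^2\Delta_gm)=\mathbf E_G\big(m^2\,G\cdot\nabla_gm-2m|\nabla_gm|^2\big)\le\mathbf E_Gm^3.$$

By (9), the finite variation part of $dW^n$ is thus at most $(2\rho W^3/\eta^4+o(1))\,ds$.

*The martingale part.* Its coefficient $\mathbf E_G\sum_ip_i(m\xi_i+e_i)$ is bounded. By (8), the last coordinate of each $\xi_i$ is at least $2\eta/(\eta^2+W^2/A^2)$. So the coefficient of $d\beta$ is at least

$$\frac{2\eta W^n}{\eta^2+W^2/A^2}-o(1),$$

and this bounds the quadratic variation from below.

Apply Itô's formula to $V(s,W^n_s)$, and use $\partial_WV\le0\le\partial_W^2V$. We find that $V(s,W^n_s)-\int_0^sk^n_r\,dr$, stopped at $S$, is a submartingale, where the $k^n$ are obtained by inserting the above bounds. As $n\to\infty$ we have $W^n_s\to W_s$ boundedly, and $k^n$ converges boundedly to the left side of (10). The lemma follows. ∎

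**Proof of Theorem 2.** Put $\tau=t-s$ and $u=W/\sqrt\tau$. Fix $\kappa$ strictly between $1+11/(2A^2)$ and $1+6/A^2$, and set

$$\psi(u)=\kappa\Big(u+\frac{u^2}{A^2}\Big),\qquad V=e^{-\psi(u)},\qquad\eta_*^2=2W\sqrt\tau+\frac{W^2}{A^2}.$$

Then $V$ is decreasing in $W$. It is convex in $W$, because $\psi'^2\ge\kappa^2\ge2\kappa/A^2=\psi''$.

We first check (10) when $\theta^{-1}\le\eta/\eta_*\le\theta$, for a suitable $\theta>1$. Write $v=u/A^2$, so that $\eta_*^2=\tau u(2+v)$ and $\psi'=\kappa(1+2v)$. Then

$$\frac{2\rho W^3}{\eta^4}\le\frac{\theta^4\rho\,u}{2\sqrt\tau},\qquad\Big(\frac{2\eta W}{\eta^2+W^2/A^2}\Big)^2\ge\frac{u(2+v)}{\theta^2(1+v)^2}\ge\frac{2u}{\theta^2(1+2v)}.$$

Also $\partial_sV=-u\psi'V/(2\tau)$, $\partial_WV=-\psi'V/\sqrt\tau$ and $\partial_W^2V=(\psi'^2-\psi'')V/\tau$. Since $\psi''/\psi'\le2/A^2$, the left side of (10) is at least

$$\frac{u\psi'V}{\tau}\Big[\frac{\kappa-2/A^2}{\theta^2}-\frac{1+\theta^4\rho}2\Big].$$

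At $\theta=1$ the bracket equals $\kappa-1-11/(2A^2)>0$. We fix $\theta>1$ for which it is still positive.

We now run (6) in stages, re-tuning $\eta$ between them. Fix a large number $N>\bar u$, and let $T_0=0$. At time $T_k$, set $\eta$ equal to the current value of $\eta_*$. Continue from the current positions until the first time $T_{k+1}$ at which $\eta_*/\eta\in\{\theta^{-1},\theta\}$ or $u=N$. If $u=N$, we declare failure, and drive all particles by $B$ alone from then on.

During a stage we have $u\le N$ and $\eta_*\ge\eta/\theta$. So $W$ is positive and bounded, and $\tau$ is bounded away from zero. Thus $T_{k+1}<t$, and Lemma 9 applies to each stage, conditionally on the past at its start.

Let $\zeta\le t$ be the time of failure if there is one, and let $\zeta=\lim T_k$ otherwise. The process $V(s,W_s)$, stopped at the end of any stage, is a submartingale with values in $[0,1]$. By the upcrossing inequality, it has a limit $V_\zeta$ as $s\uparrow\zeta$. Moreover, by (8),

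$$\mathbf EV_\zeta\ge V(0,W_0)\ge e^{-\psi(\bar u)} .$$

We claim that if there is no failure, then $W_s\to0$ as $s\uparrow\zeta$. If $\zeta=t$, this follows from $W\le N\sqrt\tau$. If $\zeta<t$, the convergence of $V$ implies that of $W$, and hence that of $\eta_*$, to finite limits. But $\eta_*$ changes by a factor $\theta^{\pm1}$ in each of infinitely many stages. Its limit must be zero, which proves the claim.

By (8), in the absence of failure all the particles converge uniformly to $X^o_\zeta$. We set $X^x=X^o$ from then on. The resulting family is jointly continuous. The noise driving $X^x$ is the integral against $\mathbf B$ of a predictable matrix with orthonormal rows, so it is a Brownian motion. The equation for $X^x$ holds across $\zeta$ by continuity. We therefore have a co-adapted coupling.

On failure $V_\zeta=e^{-\psi(N)}$, so the coupling succeeds with probability at least $e^{-\psi(\bar u)}-e^{-\psi(N)}$. Since $\kappa<1+6/A^2$, this exceeds the stated bound when $N$ is large enough. ∎

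**Proof of Corollary 3.** The statements about $b(x)=Kx$ follow from Theorem 1 and Lemma 5.

For (a), take $A=3w/D\ge1$. Then $\bar u=4\omega$ and $\bar u/A=4\delta/3$, so the exponent in Theorem 2 is at most $28(\omega+\delta^2)$.

For (b), put $\chi=(\delta+\delta^2)/\omega$ and take $A=\chi^{1/4}\omega/\delta$. Then $A\ge\chi^{-3/4}\to\infty$, $\bar u=(1+\chi^{1/4})\omega$, and $\omega/A^2\le\chi^{1/2}\to0$. ∎

## 5. From pseudo-small sets to small sets.

The proof of Theorem 4 has two steps. We first show that (3) implies a strong form of pseudo-smallness, which also controls rare events. We then pass from pairs to whole sets by chaining.

Under a curvature bound, corresponding to $f(r)=r$, the first step is due to Bakry and Ledoux (1996). Lu (2026) has a related Rényi bound for semiconvex potentials. Our proof uses the two-point maximum principle, which is the analytic form of reflection coupling (see Porretta and Priola, 2013).

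**Lemma 10.** *Under the assumptions of Theorem 4, for all $x,y$, all $t>0$ and every Borel set $E$,*

$$P^t(x,E)\le\Phi\Big(\Phi^{-1}\big(P^t(y,E)\big)+\frac{|x-y|}{\alpha\sigma_t}\Big).$$

**Proof.** Let $g$ be smooth and constant outside a compact set, with values in $(0,1)$. The function $v(s,x)=\Phi^{-1}(P^sg(x))$ is bounded and continuous. By interior parabolic regularity, for $s>0$ it is a classical solution of

$$\partial_sv=\tfrac12\Delta v+b\cdot\nabla v-\tfrac12v|\nabla v|^2.$$

Let $a(s)=1/(\alpha\sigma_{s+s_0})$, where $s_0>0$ is so small that $v(0,\cdot)$ is $\alpha a(0)$-Lipschitz. Since $(\sigma_s^2)'=1-2K\sigma_s^2$, we have $a'=Ka-\alpha^2a^3/2$. We claim that, for $s\le t$,

$$v(s,x)-v(s,y)\le a(s)f(|x-y|).$$

If not, then for some $\kappa>0$ and all small $\varepsilon>0$, the function

$$v(s,x)-v(s,y)-a(s)f(|x-y|)-\kappa s-\varepsilon(|x|^2+|y|^2)$$

has a positive maximum $\Theta_\varepsilon$ on $[0,t]\times\mathbf R^{2d}$. At a maximizing point we must have $s>0$ and $r=|x-y|>0$. Also, $\frac\varepsilon2(|x|^2+|y|^2)\le\Theta_{\varepsilon/2}-\Theta_\varepsilon$, and this tends to zero with $\varepsilon$ because $\Theta_\varepsilon$ is monotone and bounded.

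With $e=(x-y)/r$, the first-order conditions are

$$\nabla v(s,x)=af'e+2\varepsilon x,\qquad\nabla v(s,y)=af'e-2\varepsilon y.$$

Add the second-order conditions in the directions $(e,-e)$ and $(e',e')$, where $e'$ runs through an orthonormal basis of $e^\perp$. This gives

$$\Delta v(s,x)-\Delta v(s,y)\le4af''+4d\varepsilon.$$

Finally, $v(s,x)-v(s,y)\ge af$. Using the growth condition on $b$, and then (3), we obtain as $\varepsilon\to0$

$$\begin{aligned}a'f+\kappa&\le\partial_sv(s,x)-\partial_sv(s,y)\\&\le2af''+af'\,e\cdot(b(x)-b(y))-\tfrac12a^3ff'^2+o(1)\\&\le\big(Ka-\tfrac12\alpha^2a^3\big)f+o(1)\ =\ a'f+o(1).\end{aligned}$$

This contradiction proves the claim. Since $a(t)f(r)\le r/(\alpha\sigma_t)$, the lemma follows on approximating $\mathbf 1_E$ by such functions $g$ in $L^1(P^t(x,\cdot)+P^t(y,\cdot))$. ∎

For the second step we use the majorizing measure theorem (Talagrand, 1987; Talagrand, 2014, Chapter 2), in the following form. Every finite $C\subset\mathbf R^d$ has non-empty subsets $C_k$, with $|C_k|\le2^{2^k}$, such that

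$$\sup_{x\in C}\sum_{k\ge0}2^{k/2}\operatorname{dist}(x,C_k)\le c\,w(C). \tag{12}$$

In the rest of this section, $c$ denotes a universal constant which may change from line to line.

**Proposition 11.** *Let $C\subset\mathbf R^d$ be finite. Let $\mu_x$, $x\in C$, be probability measures such that $\mu_x(E)\le\Phi(\Phi^{-1}(\mu_y(E))+|x-y|)$ for all $x,y$ and all measurable $E$. Then the $\mu_x$ all dominate a common measure of mass at least $e^{-c(w+D^2)}$.*

**Proof.** The measures are mutually absolutely continuous. Fix $o\in C$, and put $\ell_x=\log(d\mu_x/d\mu_o)$. We first show that

$$\mu_o\big(\ell_x-\ell_y>|x-y|(z+2D+1)\big)\le e^{-z^2/2},\qquad z>0. \tag{13}$$

Let $E$ be this event, and put $r=|x-y|$. We may assume that $r>0$ and $\mu_x(E)>0$. We have $\mu_y(E)\le e^{-r(z+2D+1)}\mu_x(E)<1$, so we can write $\mu_x(E)=\Phi(-q)$ with $q$ finite. By hypothesis $\mu_y(E)\ge\Phi(-q-r)$. The normal hazard rate at $s$ is at most $s^++1$, and therefore

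$$r(z+2D+1)\le\log\frac{\Phi(-q)}{\Phi(-q-r)}\le r(q^++r+1).$$

Thus $q\ge z+D$. It follows that $\mu_o(E)\le\Phi(-q+D)\le\Phi(-z)$, proving (13).

Let $j\ge0$ be the least integer with $2^{j/2}\ge2D+1$. For $k\ge j$ let $\pi_kx$ be a point of $C_k$ nearest to $x$, and put $\pi_{j-1}x=o$. Since $C$ is finite, (12) implies that $\pi_kx=x$ for large $k$.

There are at most $4^{2^k}$ pairs $(\pi_{k-1}x,\pi_kx)$. Let $z\ge2$, and apply (13) to each such pair with $z2^{k/2}$ in place of $z$. Outside a set of $\mu_o$-measure at most $\sum_k(4e^{-z^2/2})^{2^k}\le ce^{-z^2/2}$, we have for every $x$ that

$$-\ell_x=\sum_{k\ge j}(\ell_{\pi_{k-1}x}-\ell_{\pi_kx})\le(z+1)\sum_{k\ge j}2^{k/2}|\pi_kx-\pi_{k-1}x|\le cz\,(2^{j/2}D+w).$$

Now $2^{j/2}D\le c(D^2+D)\le c(D^2+w)$. Integrating the tail bound gives $\int\max_x(-\ell_x)\,d\mu_o\le c(w+D^2)$. By Jensen's inequality, the measure $(\min_xe^{\ell_x})\,\mu_o$ has the required mass. ∎

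**Proof of Theorem 4.** By Lemma 10, Proposition 11 applies to each finite subset of $C/(\alpha\sigma_t)$, with the corresponding transition laws. Now use (4). ∎

## 6. Examples: Langevin diffusions and reflecting Brownian motion.

The Langevin diffusion for a density proportional to $e^{-U}$, with $U\in C^2$, is (1) with $b=-\frac12\nabla U$. The constants below are true minorization constants. They can therefore be used in the regeneration and shift-coupling bounds of Roberts and Rosenthal (1996, Theorem 1 and Lemma 6), as well as in their coupling bounds.

### 6.1. Log-concave distributions.

Suppose $\nabla^2U\ge mI$ with $m\ge0$. Then (2) holds with $K=-m/2$, so $\sigma_t^2=(e^{mt}-1)/m$, or $\sigma_t^2=t$ if $m=0$. By Theorem 1, every ball $C$ of radius $R$ satisfies

$$\epsilon_t(C)\ge\exp\Big(-\frac{R\sqrt d}{\sigma_t}-\frac{2R^2}{\sigma_t^2}\Big).$$

This holds wherever the ball is centred, and requires no upper bound on $\nabla U$ or $\nabla^2U$.

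Now take $m=1$ and $R=\sqrt d$, and let $t=2\log d+s$ with $s$ fixed. As $d\to\infty$, we have $\omega\to e^{-s/2}$ and $\delta\to0$. By Corollary 3, the entire ball can be coalesced by a co-adapted coupling with probability at least

$$\exp(-e^{-s/2})-o(1).$$

For the standard normal target, $\exp(-e^{-s/2})$ is also the limit of $\epsilon_t(C)$. For that target the best pseudo-small constant is $2\Phi(-\sqrt d/\sigma_t)$, which is already of order one at time $\log d$. So coupling all the points takes asymptotically twice as long as coupling the worst pair.

### 6.2. Drifts of bounded oscillation.

Suppose $|b(x)-b(y)|\le L$ for all $x,y$. This is the case if all of $\mathbf R^d$ is a "medium set" in the sense of Roberts and Rosenthal (1996). Take $f'(r)=\frac12(1+e^{-Lr})$. Then

$$2f''+Lf'=\tfrac L2(1-e^{-Lr})\le L^2f,$$

so (3) holds with $\alpha=\frac12$ and $K=L^2$. Since $\sigma_t^{-2}\le t^{-1}+2L^2$, Theorem 4 gives, with $c$ universal,

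$$\epsilon_t(C)\ge\exp\Big\{-c\Big(w\,(t^{-1/2}+L)+D^2(t^{-1}+L^2)\Big)\Big\}.$$

No bound on the derivatives of $b$ enters.

### 6.3. Multimodal distributions.

Suppose that, for some $L,m>0$,

$$(b(x)-b(y))\cdot(x-y)\le L|x-y|-m|x-y|^2.$$

This holds, for example, if $U=U_0+U_1$ with $\nabla^2U_0\ge2mI$ and $|\nabla U_1|\le L$. Take

$$\alpha=\tfrac12e^{-2L^2/m},\qquad f'(r)=\alpha+(1-\alpha)e^{-Lr}.$$

Then $2f''+(L-mr/2)f'\le0$. For $r\ge2L/m$ this is clear, and for smaller $r$ it follows from $\alpha\le(1-\alpha)e^{-Lr}$. Since $rf'\ge\alpha f$, condition (3) holds with $K=-m\alpha/2$.

By Theorem 4, $1-\epsilon_t(C)$ decays exponentially in $t$, at a rate which does not depend on $d$. In particular, with $c$ universal, every ball of radius $R$ has $\epsilon_t(C)\ge\frac12$ as soon as

$$t\ \ge\ \frac1{m\alpha}\log\Big(1+\frac{c\,mR^2d}{\alpha}\Big).$$

We do not know whether a co-adapted coupling can coalesce the ball in a comparable time for this class of drifts.

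### 6.4. Uniform distributions on convex bodies.

Let $\Omega$ be a convex body with non-empty interior. The projection $\Pi$ onto $\Omega$ is $1$-Lipschitz, so Proposition 7 applies with $T_k=\Pi$ and $h_k=t/N$. As $N\to\infty$, $\Pi(Y_N)$ converges in law to reflecting Brownian motion in $\Omega$ at time $t$ (Słomiński, 1994), and $Y_N-\Pi(Y_N)\to0$ in probability. The last paragraph of the proof of Theorem 8 then shows that its inequality holds for this process, with $\sigma_t^2=t$.

Taking $F=-\min$ shows that the whole state space is small, with constant $\gamma(\Omega/\sqrt t)$.

Taking $F=\max$ bounds the eigenvalues $0=\lambda_0<\lambda_1\le\dots$ of the Neumann Laplacian on $\Omega$. Indeed, the transition density is continuous in the interior of $\Omega$. Letting the points $x_i$ become dense, we get

$$\sum_ke^{-\lambda_kt/2}=\int_\Omega p_t(y,y)\,dy\ \le\ \int_{\mathbf R^d}\sup_{x\in\Omega}\varphi_t(y-x)\,dy=\sum_{j=0}^d\frac{V_j(\Omega)}{(2\pi t)^{j/2}}.$$

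Here the $V_j$ are the intrinsic volumes, and the last equality is the formula of Hadwiger (1975) for the Wills functional. The ratio of the two sides tends to one both as $t\to0$ and as $t\to\infty$. For finer small-time estimates, with constants depending on $d$, see Frank and Larson (2024).
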